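# A Short Proof of the Exact Error Characterization of Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Syed showed that, under Markov noise, the augmented first and second moments of linear temporal difference (TD) learning follow a linear time-invariant system. They deduced a sharp stability test, the exact limit of the mean square error, a convergence rate, and the behavior of all three for small learning rates. We prove these results in full from elementary matrix facts. A single conditioning identity gives the moment equations. A single matrix factorization replaces both perturbation theorems used in earlier proofs: Lidskii's theorem on the splitting of a multiple eigenvalue, and the Laurent expansion of the inverse of a singularly perturbed matrix. No Lyapunov function or mixing time estimate is needed.

## 1 Introduction

TD learning [16] estimates the value function of a policy from one trajectory. With linear features and a constant learning rate $\alpha$, its error obeys a linear recursion whose coefficients are driven by a Markov chain. Upper bounds on the mean square error for small $\alpha$ appear in [3, 15], and a simplified proof of such bounds appears in [12]. The stationary regime for small $\alpha$ is described in [8, 11].

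Hu and Syed [7] obtained an exact description by treating the recursion as a Markov jump linear system (MJLS). Their main result is Theorem 2 of [7], together with the stability test and Corollary 2 that follow it. It gives the moments at every time and for every $\alpha$. It also identifies the convergence rate to first order in $\alpha$ and shows that the limiting error is $O(\alpha)$.

The difficulty is at $\alpha=0$, where the system matrices have $1$ as a multiple eigenvalue. To handle this, [7] imports Lidskii's theorem [13] and a Laurent expansion theorem [1]. The most explicit version of the argument that we know is due to Guo and Hu [5], who extend it to decentralized TD learning and import the same two theorems.

Our observation is that, for each of the two relevant matrices $T_\alpha$, the rescaled inverse $\alpha(T_\alpha-I)^{-1}$ has an explicit formula with no singularity at $\alpha=0$. The resulting proof has three parts.

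1. One identity for conditional expectations, applied to the recursion and to its Kronecker square, produces every block of the moment system.
2. Jensen's inequality and a geometric series give the stability test, the limit, and the rate.
3. The formula for $\alpha(T_\alpha-I)^{-1}$ gives both claims about small $\alpha$. Its value at $0$ controls the limiting error, and its eigenvalues at $0$ determine the rate.

The results are those of [7], and only the proof is offered as new. Parts 1 and 2 shorten standard MJLS arguments [4, Propositions 3.35 and 3.6]. Tensoring the state with the mode indicator is a known device (see [14]), and [17] merges the two moment calculations in another way, by appending a constant to the state. The main simplification is Part 3, which also has classical ingredients. Our auxiliary matrix is a block analogue of the one in Kemeny's generalized fundamental matrix [10]. Removing a singularity by projecting on a null space is common in singular matrix inversion [2], and reading eigenvalues from a convergent resolvent is standard [9].

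## 2 Background

### 2.1 Notation

We write $e_i$ for the standard basis of $\mathbb R^n$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and operator norms. For a square matrix $M$, let $\sigma(M)$ be the spectral radius and $a(M)$ the largest real part of an eigenvalue. We call $M$ Hurwitz if $a(M)<0$. Eigenvalues are counted with algebraic multiplicity. A finite Markov chain is called ergodic if it has one recurrent class and that class is aperiodic.

The main text uses only the following textbook facts (see, e.g., [6]).

- **(F1)** $\|M^k\|^{1/k}\to\sigma(M)$.
- **(F2)** If $M_\alpha\to M$, the eigenvalues of $M_\alpha$ can be labeled so that they converge to those of $M$.
- **(F3)** The eigenvalues of $M\otimes I+I\otimes M$ are the pairwise sums of the eigenvalues of $M$.
- **(F4)** The transition matrix of an ergodic chain has $1$ as a simple eigenvalue, and its other eigenvalues have modulus less than $1$.

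### 2.2 Linear time-invariant systems

By induction, the linear time-invariant (LTI) system $x^{k+1}=\mathcal Hx^k+u^k$ has the solution

$$x^k=\mathcal H^kx^0+\sum_{t=0}^{k-1}\mathcal H^{k-1-t}u^t. \tag{1}$$

The system is called stable if $\sigma(\mathcal H)<1$.

**Proposition 1.** *If $\sigma(\mathcal H)<1$ and $u^k\to u^\infty$, then $x^k\to x^\infty:=(I-\mathcal H)^{-1}u^\infty$. If also $\|u^k-u^\infty\|\le C\rho^k$ for some $\rho>\sigma(\mathcal H)$, then $\|x^k-x^\infty\|=O(\rho^k)$.*

*Proof.* Applying (1) to $x^k-x^\infty$ gives

$$\|x^k-x^\infty\|\le\|\mathcal H^k\|\,\|x^0-x^\infty\|+\sum_{t=0}^{k-1}\|\mathcal H^t\|\,\|u^{k-1-t}-u^\infty\|.$$

By (F1), $R_\rho:=\sum_{t\ge0}\rho^{-t}\|\mathcal H^t\|$ is finite for every $\rho>\sigma(\mathcal H)$. Since $R_1<\infty$, the right side tends to $0$ by dominated convergence. Under the additional hypothesis it is at most $R_\rho(\|x^0-x^\infty\|+C/\rho)\rho^k$. ∎

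### 2.3 Markov jump linear systems

Let $\{z^k\}$ be a Markov chain on $\{1,\dots,n\}$ with transition matrix $P=(p_{ij})$, and let $\xi^0\in\mathbb R^d$ be a square integrable initial state. As usual, the Markov property is taken relative to the history $\mathcal F_k$ generated by $\xi^0,z^0,\dots,z^k$, so that $\mathbb P(z^{k+1}=j\mid\mathcal F_k)=p_{z^kj}$.

For a random vector $y$ and matrices $M_1,\dots,M_n$ of a common, possibly rectangular, size, define

$$\langle y\rangle_k:=\mathbb E(e_{z^k}\otimes y),\qquad \mathcal L(M_i):=(P^{\mathsf T}\otimes I)\operatorname{diag}(M_1,\dots,M_n).$$

The $i$-th block of $\langle y\rangle_k$ is $\mathbb E(y\,1_{\{z^k=i\}})$, and the $(j,i)$ block of $\mathcal L(M_i)$ is $p_{ij}M_i$. If $y$ is integrable and $\mathcal F_k$-measurable, then

$$\langle M_{z^k}\,y\rangle_{k+1}=\mathcal L(M_i)\,\langle y\rangle_k. \tag{2}$$

Indeed, the $j$-th block of each side equals $\mathbb E(p_{z^kj}M_{z^k}y)$. On the left this follows by conditioning on $\mathcal F_k$, and on the right by summing over the values of $z^k$.

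## 3 TD learning as a Markov jump system

Given $A_i\in\mathbb R^{d\times d}$, $b_i\in\mathbb R^d$ and $\alpha>0$, put

$$H_i=I+\alpha A_i,\qquad S_i=H_i\otimes b_i+b_i\otimes H_i.$$

We study the recursion in the first line below, where $i=z^k$. The second line is its Kronecker square.

$$\begin{aligned}
\xi^{k+1}&=H_i\xi^k+\alpha b_i,\\
\xi^{k+1}\otimes\xi^{k+1}&=(H_i\otimes H_i)(\xi^k\otimes\xi^k)+\alpha S_i\xi^k+\alpha^2\,b_i\otimes b_i.
\end{aligned} \tag{3}$$

The law of $z^k$ and the augmented moments are

$$p^k=\langle1\rangle_k,\qquad q^k=\langle\xi^k\rangle_k,\qquad \hat Q^k=\langle\xi^k\otimes\xi^k\rangle_k.$$

Since $\xi\otimes\xi=\operatorname{vec}(\xi\xi^{\mathsf T})$, our $\hat Q^k$ is the vector $\operatorname{vec}(Q^k)$ of [7], and

$$\mathbb E\|\xi^k\|^2=c^{\mathsf T}\hat Q^k,\qquad c:=\mathbf 1\otimes\operatorname{vec}(I_d). \tag{4}$$

**Example 1: TD(0).** Take states $s^k$, features $\phi$, reward $r$ and discount factor $\gamma$, and let $\theta^*$ solve the projected Bellman equation. The error $\xi^k=\theta^k-\theta^*$ of the TD(0) weights satisfies (3) with $z^k=(s^k,s^{k+1})$ and

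$$A_{(s,s')}=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^{\mathsf T},\qquad b_{(s,s')}=A_{(s,s')}\theta^*+r(s)\phi(s).$$

The projected Bellman equation says that $\sum_i\pi_ib_i=0$, where $\pi$ is the stationary law of $z^k$.

## 4 Motivation from the IID case

This section only explains the idea, and nothing later depends on it. Suppose the $z^k$ are IID with law $\pi$ and independent of $\xi^0$. Suppose also that $\sum_i\pi_ib_i=0$ and that $\bar A=\sum_i\pi_iA_i$ is Hurwitz. Taking ordinary expectations in (3) gives a triangular LTI system with diagonal blocks $I+\alpha\bar A$ and $I+\alpha D_\alpha$, where

$$D_\alpha=\bar A\otimes I+I\otimes\bar A+\alpha\sum_i\pi_iA_i\otimes A_i.$$

By (F2) and (F3), $\sigma(I+\alpha D_\alpha)=1+2a(\bar A)\alpha+o(\alpha)$. For small $\alpha$, the second moment therefore tends to $-\alpha D_\alpha^{-1}\sum_i\pi_i\,b_i\otimes b_i=O(\alpha)$.

Both conclusions come from the convergence of the quotient $(T_\alpha-I)/\alpha$, where $T_\alpha$ is a diagonal block. Under Markov noise the diagonal blocks tend to $P^{\mathsf T}\otimes I$ instead of $I$, and this quotient diverges. We will see that its inverse still converges, which is all we need.

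## 5 Proof under the Markov assumption

We begin with the moment equations, which need no assumption on $P$, $A_i$, $b_i$ or $\alpha$.

**Theorem 1** ([7, Theorem 2]). *Define*

$$\mathcal H_{11}=\mathcal L(H_i),\qquad \mathcal H_{21}=\alpha\mathcal L(S_i),\qquad \mathcal H_{22}=\mathcal L(H_i\otimes H_i).$$

*Then*

$$\begin{bmatrix}q^{k+1}\\ \hat Q^{k+1}\end{bmatrix}
=\underbrace{\begin{bmatrix}\mathcal H_{11}&0\\ \mathcal H_{21}&\mathcal H_{22}\end{bmatrix}}_{\mathcal H}
\begin{bmatrix}q^k\\ \hat Q^k\end{bmatrix}
+\begin{bmatrix}\alpha\mathcal L(b_i)\,p^k\\ \alpha^2\mathcal L(b_i\otimes b_i)\,p^k\end{bmatrix}, \tag{5}$$

*where $p^k=(P^{\mathsf T})^kp^0$. For every $k$,*

$$\begin{aligned}
q^k&=\mathcal H_{11}^kq^0+\alpha\sum_{t=0}^{k-1}\mathcal H_{11}^{k-1-t}\mathcal L(b_i)p^t,\\
\hat Q^k&=\mathcal H_{22}^k\hat Q^0+\sum_{t=0}^{k-1}\mathcal H_{22}^{k-1-t}\big(\mathcal H_{21}q^t+\alpha^2\mathcal L(b_i\otimes b_i)p^t\big).
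\end{aligned}$$

*Proof.* Apply $\langle\cdot\rangle_{k+1}$ to (3), and use (2) on each term with $y=1$, $\xi^k$ or $\xi^k\otimes\xi^k$. This gives (5). Then apply (1) to each block row. ∎

The inputs in (5) agree with those of [7]. If $w$ stacks the vectors $w_i$, then $\mathcal L(w_i)p^k$ and $((P^{\mathsf T}\operatorname{diag}(p_i^k))\otimes I)w$ both have $j$-th block $\sum_ip_{ij}p_i^kw_i$.

**Dependence on the learning rate.** Both diagonal blocks of $\mathcal H$ have the form treated in the next lemma.

**Lemma 1.** *Let the chain be ergodic with stationary law $\pi$. Let $B_i(\alpha)$ be $m\times m$ matrices that are polynomial in $\alpha$, and suppose $\bar B=\sum_i\pi_iB_i(0)$ is invertible. Put*

$$T_\alpha=\mathcal L\big(I+\alpha B_i(\alpha)\big),\qquad U=\pi\otimes I_m,\qquad V=\mathbf 1^{\mathsf T}\otimes I_m.$$

*Then $T_\alpha-I$ is invertible for small $\alpha>0$, and as $\alpha\downarrow0$,*

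$$K_\alpha:=\alpha(T_\alpha-I)^{-1}=U\bar B^{-1}V+O(\alpha), \tag{6}$$

$$\sigma(T_\alpha)=1+a(\bar B)\,\alpha+o(\alpha). \tag{7}$$

*Proof.* Let $C_\alpha=[B_1(\alpha)\ \cdots\ B_n(\alpha)]$. The rows of $P$ sum to one, so $V(T_\alpha-I)=\alpha C_\alpha$. Hence

$$(\alpha I+UV)(T_\alpha-I)=\alpha W_\alpha,\qquad\text{where } W_\alpha:=T_\alpha-I+UC_\alpha. \tag{8}$$

From $VT_0=V$, $T_0U=U$, $VU=I$ and $C_0U=\bar B$ we get $VW_0=C_0$ and $W_0U=U\bar B$.

The matrix $W_0$ is invertible. Indeed, if $W_0x=0$, then $C_0x=VW_0x=0$, and so $T_0x=x$. Since $T_0=P^{\mathsf T}\otimes I_m$, (F4) gives $x=Uv$ for some $v$. Then $\bar Bv=C_0x=0$, so $x=0$.

As $W_\alpha$ is polynomial in $\alpha$, it is invertible near $0$, with $W_\alpha^{-1}=W_0^{-1}+O(\alpha)$. By (8), $T_\alpha-I$ is invertible for small $\alpha>0$, and

$$K_\alpha=W_\alpha^{-1}(\alpha I+UV)=W_0^{-1}UV+O(\alpha)=U\bar B^{-1}V+O(\alpha).$$

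This proves (6).

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\bar B$. The limit $U\bar B^{-1}V$ maps $Uv$ to $U\bar B^{-1}v$, so its eigenvalues include $1/\mu_1,\dots,1/\mu_m$. By (F2), $K_\alpha$ has $m$ eigenvalues tending to these. Thus $T_\alpha=I+\alpha K_\alpha^{-1}$ has $m$ eigenvalues $1+\alpha\mu_l+o(\alpha)$, with moduli $1+\alpha\operatorname{Re}\mu_l+o(\alpha)$.

By (F4), $T_0$ has only $m$ eigenvalues outside the open unit disc. So, by (F2), all other eigenvalues of $T_\alpha$ stay in a fixed disc of radius less than $1$ about the origin for small $\alpha$. This proves (7). ∎

**Stability, limiting error and convergence rate.** The remaining claims now follow quickly.

**Corollary 1** ([7, Corollary 2 and the stability test preceding it]).

1. *We have $\sigma(\mathcal H_{11})^2\le\sigma(\mathcal H_{22})$. Hence (5) is stable if and only if $\sigma(\mathcal H_{22})<1$.*

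2. *If $\sigma(\mathcal H_{22})<1$ and $p^k\to\pi$, then $q^k$, $\hat Q^k$ and $\mathbb E\|\xi^k\|^2$ converge respectively to*

$$\begin{aligned}
q^\infty&=\alpha(I-\mathcal H_{11})^{-1}\mathcal L(b_i)\pi,\\
\hat Q^\infty&=(I-\mathcal H_{22})^{-1}\big(\mathcal H_{21}q^\infty+\alpha^2\mathcal L(b_i\otimes b_i)\pi\big),\\
\delta^\infty&=c^{\mathsf T}\hat Q^\infty.
\end{aligned}$$

3. *If in addition $\|p^k-\pi\|\le C\tilde\rho^k$, then for every $\varepsilon>0$ there is a constant $C_0$ such that, for all $k$,*

$$\big|\,\mathbb E\|\xi^k\|^2-\delta^\infty\big|\le C_0\max\{\sigma(\mathcal H)+\varepsilon,\ \tilde\rho\}^k.$$

4. *Suppose the chain is ergodic with stationary law $\pi$, the matrix $\bar A=\sum_i\pi_iA_i$ is Hurwitz, and $\sum_i\pi_ib_i=0$. Then (5) is stable for small $\alpha>0$, and as $\alpha\downarrow0$,*

$$\sigma(\mathcal H_{22})=1+2a(\bar A)\alpha+o(\alpha),\qquad \sigma(\mathcal H)=\sigma(\mathcal H_{11})=1+a(\bar A)\alpha+o(\alpha).$$

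*Moreover, $q^\infty$, $\hat Q^\infty$ and $\delta^\infty$ are all $O(\alpha)$.*

*Proof.* **Statement 1.** The matrices $\mathcal H_{11}$ and $\mathcal H_{22}$ do not depend on the $b_i$ or on the initial condition. So take all $b_i=0$, and start from $z^0=j$ and a unit vector $\xi^0=v$. Theorem 1, Jensen's inequality and (4) give

$$\|\mathcal H_{11}^k(e_j\otimes v)\|^2=\|\mathbb E(e_{z^k}\otimes\xi^k)\|^2\le\mathbb E\|\xi^k\|^2=c^{\mathsf T}\mathcal H_{22}^k(e_j\otimes v\otimes v)\le\|c\|\,\|\mathcal H_{22}^k\|.$$

Summing over the $nd$ standard basis vectors $e_j\otimes v$ gives $\|\mathcal H_{11}^k\|^2\le nd\,\|c\|\,\|\mathcal H_{22}^k\|$, and (F1) gives the inequality. The stability test follows because $\sigma(\mathcal H)=\max\{\sigma(\mathcal H_{11}),\sigma(\mathcal H_{22})\}$.

**Statements 2 and 3.** The system (5) is stable, and its input is a fixed linear function of $p^k$. Apply Proposition 1 and then (4), taking $\rho=\max\{\sigma(\mathcal H)+\varepsilon,\tilde\rho\}$ for the rate.

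**Statement 4.** Apply Lemma 1 twice.

- For $\mathcal H_{11}$, take $B_i=A_i$, so that $\bar B=\bar A$.
- For $\mathcal H_{22}$, take $B_i(\alpha)=A_i\otimes I+I\otimes A_i+\alpha A_i\otimes A_i$, so that $\bar B=\bar A\otimes I+I\otimes\bar A$. By (F3), $a(\bar B)=2a(\bar A)$.

In both cases $\bar B$ is Hurwitz, hence invertible. Since $2a(\bar A)<a(\bar A)<0$, (7) gives stability and the stated spectral radii.

Write $K_\alpha$ and $K'_\alpha$ for the matrices in (6) in the two cases. In the first case, $V\mathcal L(b_i)\pi=\sum_i\pi_ib_i=0$, so the leading term of (6) drops out and

$$q^\infty=-K_\alpha\,\mathcal L(b_i)\pi=O(\alpha).$$

In the second case we only need that $K'_\alpha$ is bounded:

$$\hat Q^\infty=-K'_\alpha\big(\mathcal L(S_i)q^\infty+\alpha\mathcal L(b_i\otimes b_i)\pi\big)=O(\alpha).$$

Hence $\delta^\infty=c^{\mathsf T}\hat Q^\infty=O(\alpha)$. ∎

The hypotheses of Statement 4 are those used for the perturbation analysis in [7]. The supplementary material shows that aperiodicity can be dropped and that the remainder $o(\alpha)$ cannot be replaced by $O(\alpha^2)$.

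**Comparison with earlier proofs.** The table lists what each step relies on.

| Step | Proof in [7], also followed in [5] | Proof above |
|---|---|---|
| Moment equations | [4, Prop. 3.35], or a separate conditioning for each moment, then vectorization | Identity (2) |
| Stability test | Cited from [4, Prop. 3.6] | Jensen's inequality |
| Limit and rate | Lyapunov matrix inequality and Schur complement | Geometric series |
| Spectral radii | Lidskii's theorem, cited from [13] | Identity (8) and continuity of eigenvalues |
| $\delta^\infty=O(\alpha)$ | Laurent expansion theorem, cited from [1] | Identity (8) |

In [5], the two perturbation theorems are stated for matrices that are affine in $\alpha$, and the quadratic term of $\mathcal H_{22}$ is dropped under unspecified technical conditions. Lemma 1 covers that term with no extra argument.

# Supplementary Material

Neither section below is used in the proofs above.

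## A Periodic chains

Lemma 1 holds whenever $\pi$ is the only stationary law. So does Statement 4 of Corollary 1, with $q^\infty$, $\hat Q^\infty$ and $\delta^\infty$ defined by the formulas in Statement 2.

The proof of (6) is unchanged, because it only uses that the fixed vectors of $P^{\mathsf T}$ are the multiples of $\pi$. For (7), split the states into recurrent and transient ones, which makes $T_\alpha$ block triangular. By (F2), the spectral radius of the transient block stays below a constant less than $1$ for small $\alpha$. We may therefore assume that $P$ is irreducible, with period $\tau$.

By the Perron–Frobenius theorem, the eigenvalues of $P$ on the unit circle are the $\tau$-th roots of unity, each simple. The states also carry labels $\nu(i)\in\mathbb Z/\tau\mathbb Z$ with $\nu(j)=\nu(i)+1$ whenever $p_{ij}>0$. If $\omega^\tau=1$, conjugation by $\operatorname{diag}(\omega^{\nu(i)}I_m)$ turns $T_\alpha$ into $\omega T_\alpha$. The rotations of the $m$ eigenvalues found in Lemma 1 thus account for all $\tau m$ eigenvalues that approach the unit circle, and (7) follows.

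Uniqueness of $\pi$ cannot be dropped. For $P=I_2$, $\pi=(1/2,1/2)$, $A_1=-1$ and $A_2=-3$, we have $\bar A=-2$, but $\sigma(\mathcal H)=1-\alpha$ for small $\alpha$.

## B The size of the remainder

Corollary 2 of [7] has the remainder $o(\alpha)$ proved above, while the supplement of [7] writes $O(\alpha^2)$. The latter can fail. Take

$$P=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad \bar A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad F=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad A_{1,2}=\bar A\pm F,$$

and put $\bar H=I+\alpha\bar A$. Let $\lambda$ be an eigenvalue of $\mathcal H_{11}$ of largest modulus. The proof of Lemma 1 shows that $\eta:=\lambda-1+\alpha=o(\alpha)$.

The sum $s$ and difference $t$ of the two blocks of an eigenvector satisfy

$$\lambda s=\bar Hs+\alpha Ft,\qquad 2\lambda t=\alpha Fs+\bar Ht.$$

For small $\alpha$ this gives $t=\alpha(2\lambda I-\bar H)^{-1}Fs$, so $s\ne0$. Since $F$ has rank one, $F^2=F$, and $2\lambda I-\bar H\to I$, we have $F(2\lambda I-\bar H)^{-1}F=gF$ for a scalar $g\to1$. Thus $\lambda$ is an eigenvalue of $\bar H+\alpha^2gF$, whose characteristic equation is

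$$\eta^2=\alpha^2g\eta+\alpha^3g=\alpha^3(1+o(1)).$$

Therefore $|\sigma(\mathcal H_{11})-(1-\alpha)|=\alpha^{3/2}(1+o(1))$.
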